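# Estimating Network Size via Random Walk: Matching the Best Collision Weights, and Beating Them on Random Power-Law Graphs

Claude

*Autonomous unpublished manuscript*

The generalized collision estimator of Katzir and Hardiman measures the size of a network using a weight function whose best choice depends on the unknown graph. We show that this function need not be learned. Our crawler may download friend lists and, at a known cost, draw independent stationary samples. It stops on its own and is correct with probability 0.9 on every graph. On every graph, its expected cost is within a constant factor of the cost at which the best nonnegative weights make the estimator's two sums concentrate, up to additive terms in the accuracy and the average degree. At constant accuracy, it is also within a constant factor of every estimator that is correct on all graphs and sees only IDs and degrees along independent walks.

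We then compare against all adaptive crawlers. On a random network with degrees $d_v$ and stationary distribution $\pi$, estimating the size takes $\Omega(Q+d_{\rm avg})$ operations, where $1/Q=\sum_v\pi_v\min\{1,d_v\|\pi\|_2\}$. Our crawler attains this bound, up to a factor $\log^2\sum_v d_v$ and the cost of one stationary sample, if $(\sum d_v^2)^3\le(\sum d_v)^4$ or if one node carries a constant share of $\sum d_v^2$. For power laws with exponent $2<\gamma<3$, the optimal exponent of $n$ is therefore $(\gamma-2)^2/(\gamma-1)$. No choice of collision weights gets below $(\gamma-2)/2$.

Additional Key Words and Phrases: Estimation, sampling, query complexity, social network

## 1. INTRODUCTION

An outsider who wants to know how many users a social network has must work through its public interface. A request returns the friend list of one user, and requests are rationed. The standard approach is to walk at random and count collisions, that is, distant positions of the walk that hold equal or adjacent users.

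Katzir and Hardiman [2015] unified the collision estimators by giving a collision at node $v$ a weight $w(v)$. Their experiments show that accuracy depends strongly on $w$, and that the best choice varies with the network and the length of the walk. They judged the optimal $w$ to be much harder to estimate than the size itself, and tuned the family $w(v)=d_v^\alpha$ instead.

This leaves two questions. Can one algorithm do as well as the optimal weights on every network? And would the optimal weights make the best possible use of friend lists? Kanade et al. [2017], citing the conference version of that work, posed the query complexity of the friend-list model as an open problem.

We make three contributions, all with the same crawler.

1. **It matches the optimal weights.** On every graph it competes, up to a constant factor and additive terms, with the best nonnegative weight function for node or edge collisions. The weights may be chosen with full knowledge of the graph. They are judged by the variances of the estimator's two sums (Theorem 3.5(a)).
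2. **One intersection is enough.** At constant accuracy its cost is governed by the number of walks needed for two of them to meet, plus the average degree. On every graph, this many walks are necessary for an estimator that is correct on all graphs and sees only IDs and degrees (Theorem 3.5(b)).
3. **It is nearly optimal among all crawlers on random networks.** For two broad classes of degree sequences we determine the query complexity, up to logarithmic factors and the cost of a stationary sample (Theorem 3.6). For a power law with exponent $2.5$, the classical bound is $n^{1/3}$ samples, and every weighting of node or edge collisions needs $\Omega(n^{1/4})$ steps. The true complexity is $n^{1/6}$, up to those factors.

The first two results come from truncating the collision count. Truncation removes the heavy tail that good weights are meant to suppress, and short auxiliary walks measure the resulting bias. The third result extends this idea to common neighbors.

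Section 2 reviews earlier work. Section 3 defines the model and states the results. Sections 4 and 5 construct the crawler, Section 6 proves the lower bounds, and Section 7 concludes. The random-graph calculations are in the Appendix.

## 2. BACKGROUND AND PRIOR WORK

Node collisions were used by Hardiman et al. [2009] and Katzir et al. [2011]. The latter showed that $O(1/\|\pi\|_2+d_{\rm avg})$ stationary samples suffice. Kurant et al. [2012] counted edges between samples, Hardiman and Katzir [2013] counted common neighbors, and Musco et al. [2016] counted meetings of simultaneous walks. Katzir and Hardiman [2015] introduced the weight function and derived edge collisions by conditional Monte Carlo.

Kanade et al. [2017] proved that $1/\|\pi\|_2+d_{\rm avg}$ is optimal when a sample reveals only an ID and a degree. Ben-Hamou et al. [2018] counted intersections of whole trajectories with weights $1/d_v$. Their bounds are optimal in the worst case over graphs with a given relaxation time, whereas Theorem 3.5 compares costs graph by graph.

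With full friend lists, Chierichetti and Haddadan [2018] proved a worst-case lower bound of mixing time times average degree. Beretta et al. [2025] proved the worst-case bound $\tilde\Theta(\sqrt{n/d_{\rm avg}})$ when uniform node samples are also available. Basu et al. [2024] gave a polynomial lower bound for the related task of connecting two nodes of a power-law graph. We know of no earlier matching bounds for size estimation from friend lists in terms of the degree sequence.

Several of our tools have a history. Estimating a normalizing constant from two acceptance rates is bridge sampling [Bennett 1976; Meng and Wong 1996]. Lemma 4.3 is a finite-horizon form of the return-time formula of Kac [1947]. Related identities underlie the coverage algorithm of Karp et al. [1989], the tour estimators of Cooper et al. [2016] and Avrachenkov et al. [2016], and the regenerative estimator of McKimm et al. [2022]. Finding hubs by their frequency in sampled lists is the method of Avrachenkov et al. [2014]. Our lower bounds use the doubling strategy of Kanade et al. [2017].

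What is new here is the comparison with all weight functions at once, the two-hop estimator of Section 5, and the resulting optimality theorems.

## 3. PRELIMINARIES AND NOTATIONS

Let $G$ be an undirected graph on $n$ nodes, none of them isolated. Loops and parallel edges are allowed, and $G$ need not be connected. Let $A_{xy}$ be the number of times $y$ occurs in the list of $x$, a loop counting twice. Write

$$d_x=\sum_yA_{xy},\quad D=\sum_xd_x,\quad d_{\rm avg}=\frac Dn,\quad \pi_x=\frac{d_x}D,\quad P(x,y)=\frac{A_{xy}}{d_x},\quad {\rm vol}(S)=\sum_{x\in S}d_x .$$

*Definition 3.1.* A *crawler* has two operations.

- A *query* returns the list of a node whose ID has been seen. It costs 1.
- A *restart* returns an independent node with law $\pi$, together with its list. It costs a known integer $\ell\ge1$.

IDs are independent random labels, lists come in random order, and local computation is free. A *walk* is a sequence of $\ell$ nodes that begins with a restart and moves according to $P$. It costs less than $2\ell$. A crawler is *valid* if, on every graph, its output lies in $(1\pm\frac14)n$ with probability at least 0.9.

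Restarts formalize the usual assumption that distant positions of a long walk are independent and stationary. Suppose $G$ is connected and its lazy walk has mixing time $\tau$. Then $\ell=\tau\lceil\log_2(100j)\rceil$ steps per restart simulate the first $j$ restarts from any seed, with total error at most 0.01.

*Definition 3.2.* Take $k\ge2$ independent walks, a weight function $w\ge0$ that is not identically zero, and a kernel $K\in\{I,P\}$. Averaging over all ordered pairs $(x,y)$ of positions on different walks, let

$$\Phi={\rm avg}\;w(x)K(y,x),\qquad \Psi={\rm avg}\;w(x)\,d_x/d_y .$$

Then ${\rm E}\Psi=n\,{\rm E}\Phi$, and the generalized collision estimator is $\Psi/\Phi$. The choice $K=I$ counts node collisions, and $K=P$ is the conditional Monte Carlo version. Let $k_{\rm opt}(\epsilon)$ be the least $k$ for which some $w$ and $K$ give

$${\rm Var}\,\Phi\le\epsilon^2({\rm E}\Phi)^2\quad\text{and}\quad{\rm Var}\,\Psi\le\epsilon^2({\rm E}\Psi)^2 .$$

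*Definition 3.3.* Let $k_\cap$ be the least $k$ such that, with probability at least $1/2$, two of $k$ independent walks share a node.

*Definition 3.4.* For a degree sequence $\mathbf d$, put

$$\Lambda=\frac1{\|\pi\|_2},\qquad d_*=\sum_v\pi_vd_v=\frac D{\Lambda^2},\qquad \theta(L)=\sum_v\pi_v\min\Big\{1,\frac{d_v}L\Big\},\qquad Q=\frac1{\theta(\Lambda)} .$$

The configuration model ${\rm CM}(\mathbf d)$ gives node $v$ exactly $d_v$ half-edges and pairs all half-edges uniformly at random.

Roughly, $Q$ is the number of stationary samples whose lists together contain $\Lambda$ entries, which is when two entries begin to coincide. Note that $L\theta(L)$ is nondecreasing in $L$ and at most $d_*$.

**THEOREM 3.5.** *There is a crawler that, given only $\ell$ and $0<\epsilon\le1/4$, outputs $\hat n\in(1\pm\epsilon)n$ with probability at least 0.9 on every graph. On every graph the following hold, with absolute constants.*

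*(a) Its expected cost is $O\big(\ell\,(k_{\rm opt}(\epsilon)+\epsilon^{-2}+d_{\rm avg}/\epsilon)\big)$.*

*(b) Its expected cost is $O\big(\ell\epsilon^{-2}(k_\cap+d_{\rm avg})\big)$. Conversely, every valid crawler that sees only the IDs and degrees along independent walks uses $\Omega(k_\cap+d_{\rm avg})$ walks in expectation.*

Our crawler is not in the restricted class of part (b). In particular, it starts some of its walks at nodes it has already seen.

**THEOREM 3.6.** *Let $G\sim{\rm CM}(\mathbf d)$. Probabilities are over $G$ and the crawler.*

*(a) For every $\mathbf d$, every valid crawler makes $\Omega(Q+d_{\rm avg})$ operations with probability at least 0.3.*

*(b) If $d_*^3\le D$, the crawler of Theorem 3.5 has cost $O\big(\ell\epsilon^{-2}(Q\log^2D+d_{\rm avg})\big)$ with probability at least 0.9.*

*(c) If $\max_v\pi_v\ge\eta\|\pi\|_2$ for some $\eta>0$, its cost is $O_\eta\big(\ell\epsilon^{-2}(Q\log D+d_{\rm avg})\big)$ with probability at least 0.9. This remains true if only a prescribed set of at least $\eta d_v$ half-edges of each node $v$ is paired at random, and the others are paired arbitrarily.*

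The last clause permits arbitrary clustering and community structure among the nonrandom edges.

**COROLLARY 3.7.** *Fix $2<\gamma<3$. Let $d_i=\lceil3(n/i)^{1/(\gamma-1)}\rceil$, with $d_n$ raised by one if parity requires it. On ${\rm CM}(\mathbf d)$, Theorem 3.6(a) and (c) hold with*

$$Q=\Theta\big(n^{(\gamma-2)^2/(\gamma-1)}\big),\qquad d_{\rm avg}=\Theta(1).$$

*If $k\ell=o(n^{(\gamma-2)/2})$, then with probability $1-o(1)$ we have $\Phi=0$ for all $w$ and both kernels.*

## 4. SIZE ESTIMATION WITHOUT A WEIGHT FUNCTION

The mean reciprocal degree along a walk estimates $n/D$, so the main task is to estimate $D$. We do this with pairs of experiments whose success probabilities differ by a known multiple of $D$.

### 4.1. Bridges

*Definition 4.1.* An *experiment* is a random procedure that costs at least 1 and either succeeds or fails. Its *price* is its expected cost divided by its success probability. A *bridge* consists of two experiments, with success probabilities $p_1$ and $p_2$, and a known number $\beta>0$ such that $Dp_1=\beta p_2$. The price of a bridge is the sum of the two prices.

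To *finish* with a bridge, run each experiment until it has succeeded $j=\lceil C\epsilon^{-2}\rceil$ times. The number $N_i$ of runs of experiment $i$ has mean $j/p_i$ and variance at most $j/p_i^2$. For a suitable constant $C$, Chebyshev's inequality gives

$$\hat D=\beta N_1/N_2\in(1\pm\epsilon/3)D$$

with probability at least 0.95. By Wald's identity, the expected cost is $j$ times the price.

The price is unknown, so we test it first. A *pilot with budget $b$* repeats each experiment until it succeeds or its runs have cost at least $b$. The pilot *passes* if both experiments succeed.

**LEMMA 4.2.** *Suppose each run costs $O(b)$. The pilot fails with probability at most ${\rm price}/b$. Whatever the price, running the pilot and then finishing if it passes has expected cost $O(b\epsilon^{-2})$.*

PROOF. The expected cost of repeating an experiment until it succeeds is its price, so Markov's inequality gives the first claim.

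Suppose experiment $i$ has mean cost $c_i$ and is run $N$ times in the pilot. Wald's identity gives $c_i\,{\rm E}N=O(b)$. The experiment therefore succeeds in the pilot with probability at most $p_i\,{\rm E}N=O(bp_i/c_i)$. Its share of the finishing cost is $O(\epsilon^{-2}c_i/p_i)$. Multiply the two bounds. □

### 4.2. Truncated Collision Counts

Let $\nu$ be a known distribution on IDs that have been seen, and put $f(y)=\nu(y)/d_y$. For a walk $Y$, let

$$F(Y)=\sum_{t=1}^{\ell}f(Y_t).$$

This collision count has mean $\ell/D$, but rare walks may dominate the mean. We truncate it at a level $s>0$.

A *probe* draws $Z_1\sim\nu$ and an independent uniform $U\in(0,1)$, and continues as a random walk $Z_1,Z_2,\dots$. Let $T$ be the number of $j\in\{1,\dots,\ell\}$ for which

$$Uf(Z_1)+f(Z_2)+\dots+f(Z_j)<s. \tag{1}$$

The probe stops at $j=\ell$ or as soon as (1) fails, so it costs at most $T+1$.

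**LEMMA 4.3.** ${\rm E}T=D\,{\rm E}\min\{F,s\}$.

PROOF. Put $F_t=\sum_{j=t}^{\ell}f(Y_j)$ and $F_{\ell+1}=0$. Then

$$\min\{F_t,s\}-\min\{F_{t+1},s\}=f(Y_t)\,\Pr\nolimits_U[\,Uf(Y_t)+F_{t+1}<s\,].$$

We have $Y_t\sim\pi$ and $\pi_yf(y)=\nu(y)/D$. The right side therefore has expectation $1/D$ times the probability of (1) with $j=\ell-t+1$. Sum over $t$. □

*Definition 4.4.* The *probe bridge* has the following experiments.

1. Draw a walk and succeed with probability $\min\{1,F/s\}$.
2. Run a probe and succeed with probability $T/\ell$.

By Lemma 4.3, this is a bridge with $\beta=\ell/s$.

Define the *overlap* of $\nu$ as $\rho(\nu)={\rm E}\min\{1,DF\}$. A good truncation level can be found without knowing $D$.

**LEMMA 4.5.** *Suppose $\rho(\nu)\ge1/J$. Let $s$ be the maximum of $J$ independent copies of $F/U$. With probability at least $1/2$, we have $s>0$ and the probe bridge has price at most $22J\ell$.*

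PROOF. For $x>0$, let $p(x)=\Pr[F/U\ge x]={\rm E}\min\{1,F/x\}$. Since $p(1/D)=\rho(\nu)$, we have $s\ge1/D$ with probability at least $1-1/e$. In that case Lemma 4.3 gives ${\rm E}T\ge\rho(\nu)\ge1/J$.

Each copy of $F/U$ lies in $\{x>0:p(x)<1/(10J)\}$ with probability at most $1/(10J)$. So with probability at least $1-1/e-0.1>1/2$, we also have $p(s)\ge1/(10J)$. The price is then at most

$$\frac{2\ell}{p(s)}+\frac{\ell\,(1+{\rm E}T)}{{\rm E}T}\le22J\ell. \qquad\square$$

### 4.3. One Distribution for All Weight Functions

Given an integer $q\ge1$, draw $k=\lceil q\epsilon^{-2}\rceil$ *source walks* $X^1,\dots,X^k$. Let $S$ be the set of nodes they visit. We use $\nu=\frac13(\nu_0+\nu_1+\nu_2)$, where

$$\nu_0(y)=\frac{d_y\,1_{\{y\in S\}}}{{\rm vol}(S)},\qquad \nu_1(y)=\frac1{k\ell}\sum_{i,t}P(X^i_t,y).$$

The third part looks for a hub. Let $y_1,\dots,y_k$ be the first nodes of the source walks. For each $B\in\{1,2,4,\dots\}$ with $B\le2\max_id_{y_i}$, query a node $z_B$ that maximizes

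$$\frac1k\sum_i\min\{1,BA_{y_iz}/d_{y_i}\}. \tag{2}$$

Let $\nu_2$ be the average of the distributions $P(z_B,\cdot)$. If there are more than $k$ values of $B$, skip these queries and put $\nu_2=\nu_0$. The whole construction costs $O(k\ell)$.

The usefulness of the best hub is measured by

$$\omega=\max_z\omega(z),\qquad \omega(z)=\sum_y\min\{\pi_y,\;A_{zy}/d_{\max}\}.$$

**LEMMA 4.6.** *There is an absolute constant $C$ such that $\rho(\nu)\ge1/(200q)$ with probability at least $1/32$ whenever*

$$q\ge q^*:=\min\{\,1+\epsilon^2k_{\rm opt}(\epsilon),\;\;k_\cap,\;\;C\omega^{-1}\log D\,\}.$$

PROOF. Because ${\rm vol}(S)\le D$, every walk that meets $S$ has $DF\ge1/3$. We treat the three terms in turn.

*Weights.* Let $k_0=k_{\rm opt}(\epsilon)$ be attained by $w$ and $K$, with $w$ scaled so that ${\rm E}\Phi=1$. Assume $q\ge1+\epsilon^2k_0$, so that $k\ge k_0$. Put $\alpha(x)=w(x)\pi_x$. By reversibility, $\Phi$ is the average, over ordered pairs of distinct walks, of

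$$h(X,Y)=\frac1{\ell^2}\sum_{t,t'}\alpha(X_t)\frac{K(X_t,Y_{t'})}{\pi(Y_{t'})}.$$

Let $a(X)={\rm E}[h\mid X]=\frac1\ell\sum_t\alpha(X_t)$ and $a'(Y)={\rm E}[h\mid Y]$.

Let $\zeta_2$ be the variance of $\frac12(h(X,Y)+h(Y,X))$, and $\zeta_1$ that of $\frac12(a(X)+a'(X))$. The variance formula for U-statistics [Hoeffding 1948] gives

$${\rm Var}\,\Phi=\frac{4(k_0-2)\zeta_1+2\zeta_2}{k_0(k_0-1)},\qquad \zeta_2\ge2\zeta_1 .$$

Hence $4\zeta_1\le\epsilon^2k_0$ and $2\zeta_2\le\epsilon^2k_0^2$. Since $h\ge0$,

$${\rm E}a^2,\ {\rm E}a'^2\le4+\epsilon^2k_0\le4q,\qquad {\rm E}h^2\le2+\epsilon^2k_0^2\le kq. \tag{3}$$

For a fresh walk $Y$, discard the source walks of large weight and put

$$H=\frac1k\sum_{i=1}^kh(X^i,Y)\,1_{\{a(X^i)\le16q\}}.$$

By (3), ${\rm E}H\ge1-{\rm E}a^2/(16q)\ge3/4$ and ${\rm E}H^2\le{\rm E}h^2/k+{\rm E}a'^2\le5q$. The inequality $\min\{x,c\}\ge x-x^2/(4c)$ then gives ${\rm E}\min\{H,16q\}\ge1/2$.

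The key step is the pointwise comparison

$$\min\{1,DF(Y)\}\ge\frac{\min\{H,16q\}}{48q}. \tag{4}$$

If $K=I$, then $H>0$ implies that $Y$ meets $S$, and (4) follows. If $K=P$, use the fact that each position $x$ on a retained walk has $\alpha(x)\le16q\ell$. This gives

$$H\le16q\sum_t\frac{\nu_1(Y_t)}{\pi(Y_t)}\le48q\,DF(Y),$$

and (4) follows again.

Let $g$ be the expectation of $\min\{H,16q\}$ given the source walks. Then ${\rm E}g\ge1/2$. Also $g\le\frac1k\sum_ia(X^i)$, so ${\rm E}g^2\le1+4q/k\le2$. By the Paley–Zygmund inequality, $g\ge1/4$ with probability at least $1/32$. On that event, (4) gives $\rho(\nu)\ge1/(192q)$.

*Intersections.* Assume $q\ge k_\cap$. Split $k_\cap$ walks at random into two groups, and pad each group to $k_\cap$ walks. This shows that two independent groups of $k_\cap$ walks meet with probability at least $1/4$.

Let $p_S$ be the probability that a fresh walk meets $S$. Since $k\ge k_\cap$, a union bound gives ${\rm E}\min\{1,k_\cap p_S\}\ge1/4$. Thus $p_S\ge1/(8k_\cap)$ with probability at least $1/8$, and then $\rho(\nu)\ge1/(24q)$.

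*Hubs.* Assume $q\ge C\omega^{-1}\log D$. There are at most $2+\log_2D\le k$ values of $B$.

At $B^*=D/d_{\max}$, the score (2) is an average $\hat\omega(z)$ of independent $[0,1]$ variables with mean $\omega(z)$. Apply Chernoff's bound and a union bound over the $n\le D$ nodes. With probability at least $1/2$, the best node has $\hat\omega\ge\omega/2$, and every node with $\omega(z)<\omega/10$ has $\hat\omega(z)<\omega/4$.

Let $B$ be the least power of two that is at least $\min\{B^*,\max_id_{y_i}\}$. Its score lies between $\hat\omega(z)$ and $2\hat\omega(z)$ for every $z$. Hence $\omega(z_B)\ge\omega/10$. Keeping only the first term of $F$,

$$\rho(\nu)\ge\sum_y\min\{\pi_y,\nu(y)\}\ge\frac{\omega}{30(2+\log_2D)}\ge\frac1q. \qquad\square$$

## 5. SIZE ESTIMATION FROM COMMON NEIGHBORS

Two lists may share an entry long before two walks touch. With skewed degrees, the informative paths run through two high-degree nodes in succession. If such nodes have stationary mass $\theta$, a walk may need about $\theta^{-2}$ steps to traverse one of these paths. The next bridge finds the two nodes one after the other, at a cost of about $\theta^{-1}$.

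### 5.1. The Two-Hop Bridge

The parameters are a set $R$ of queried nodes, a sequence $z_1,\dots,z_N$ of entries from their lists, a scale $L\ge1$, and an integer $m\ge1$. For $v\notin R$, put

$$u_v=\min\{1,d_v/L\},\qquad t_v=\min\{1,L/d_v\},$$

and put $u_v=t_v=0$ on $R$. Thus $d_vt_v=Lu_v$. Let $a_{iy}=A_{z_iy}$ if $z_i\notin R$, and $a_{iy}=0$ otherwise. Define

$$M_y=t_y\sum_ia_{iy},\qquad \lambda_y=t_y\sum_ia_{iy}t_{z_i},\qquad \psi_z=\sum_yP(z,y)u_y .$$

The number $M_y$ can be read from the list of $y$. We use two kinds of attempt.

- An *outward attempt* at $z$ queries a random neighbor $y$ and keeps it with probability $u_y$. It keeps a node with probability $\psi_z$.
- An *inward attempt* at $y$ is defined when $M_y\le m$. It selects index $i$ with probability $t_ya_{iy}/m$, and no index with the remaining probability. It queries the selected $z_i$ and keeps it with probability $t_{z_i}$. It keeps a node with probability $\lambda_y/m$.

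The experiments are as follows.

1. Restart at $y$, and fail if $M_y>m$. Make $m$ inward attempts, and fail unless exactly one keeps a node $z$. Draw $j$ uniformly from $\{0,\dots,m-1\}$. Make up to $j$ outward attempts at $z$, and fail as soon as one keeps a node. Otherwise succeed.
2. Query $z_i$ for a uniform $i$, and fail with probability $1-u_{z_i}$. Make outward attempts at $z_i$ until one keeps a node $y$, and fail if $m$ attempts keep nothing. Succeed if $M_y\le m$ and $m-1$ inward attempts at $y$ keep nothing.

Put

$$g_z=\sum_{j=0}^{m-1}(1-\psi_z)^j,\qquad \chi_y=1_{\{M_y\le m\}}\Big(1-\frac{\lambda_y}m\Big)^{m-1},\qquad \Gamma=\sum_{i,y}a_{iy}\,t_{z_i}u_y\,g_{z_i}\chi_y .$$

**LEMMA 5.1.** *On every graph, $p_1=L\Gamma/(Dm)$ and $p_2=\Gamma/(NL)$. The experiments therefore form a bridge with $\beta=NL^2/m$. With $\bar u=\frac1N\sum_iu_{z_i}$ and $\bar M=\sum_y\pi_yM_y$, its price is at most*

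$$\frac{\ell+\bar M}{p_1}+m+\frac{1+2m\bar u}{p_2}. \tag{5}$$

PROOF. Experiment 1 succeeds through the pair $(i,y)$ with probability

$$\pi_y\cdot t_ya_{iy}t_{z_i}\chi_y\cdot\frac{g_{z_i}}m .$$

Experiment 2 does so with probability

$$\frac{u_{z_i}}N\cdot g_{z_i}\frac{a_{iy}u_y}{d_{z_i}}\cdot\chi_y .$$

Substitute $\pi_yt_y=Lu_y/D$ and $u_z/d_z=t_z/L$, and sum over $(i,y)$.

In Experiment 1, the restart and the inward attempts have expected cost at most $\ell+\bar M$. Given $z$, the last stage has expected cost at most $g_z$ and succeeds with probability $g_z/m$. It therefore adds at most $mp_1$ to the expected cost. Experiment 2 has expected cost at most $1+2m\bar u$. □

### 5.2. Choosing the Parameters

Given $q$, make $q$ restarts and let $R_0$ be the set of nodes returned. Concatenate the lists of these nodes in order of first appearance. Query the first entry $x^*$ that repeats an earlier entry. If there is none, put $d_{x^*}=0$.

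Consider all pairs $(L,N)$ of powers of two between 1 and ${\rm vol}(R_0)+d_{x^*}$. If there are $J'$ such pairs, put $m=\lfloor q/J'\rfloor$. Provided $m\ge1$, propose at most one bridge per pair.

- If ${\rm vol}(R_0)\ge N$, let $R$ be the shortest initial part of $R_0$ of volume at least $N$. Use the first $N$ entries of the concatenated list.
- Otherwise, if $d_{x^*}\ge2N$, let $R=R_0\cup\{x^*\}$. Use the first $N$ entries of the list of $x^*$ that lie outside $R_0$.

**LEMMA 5.2.** *There are absolute constants $\mu_0$ and $C_1$ with the following property. Suppose $G\sim{\rm CM}(\mathbf d)$, $d_*^3\le D$, $\Lambda/Q\ge\mu_0$, and $q\ge C_1Q\log^2D$. With probability at least 0.95, one of the proposed bridges has price at most $C_1m\ell$.*

**LEMMA 5.3.** *In the setting of Theorem 3.6(c), suppose $\Lambda/Q$ exceeds a suitable constant depending on $\eta$. Then $\omega\ge\eta^3/(6400Q)$ with probability at least 0.99.*

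The proofs are in Appendices B and C.

### 5.3. The Complete Crawler

The crawler runs rounds $q=1,2,4,\dots$, each with fresh randomness. A round has two steps.

1. Repeat 200 times: build $\nu$ as in Section 4.3, and choose $s$ as in Lemma 4.5 with $J=200q$. If $s>0$, pilot the probe bridge with budget $10^4q\ell$.
2. Build the bridges of Section 5.2, and pilot each with budget $100C_1m\ell$.

At the first pilot that passes, the crawler finishes with that bridge, using fresh runs, and obtains $\hat D$.

It then estimates $1/d_{\rm avg}$, the mean of the $[0,1]$ variable $\frac1\ell\sum_t1/d_{Y_t}$. For this we use the algorithm of Dagum et al. [2000]. For any $[0,1]$ variable with mean $\mu>0$ and variance $\sigma^2$, it returns a value in $(1\pm\epsilon/3)\mu$ with probability at least 0.95. Its expected number of samples is

$$O\Big(\frac{\sigma^2}{\epsilon^2\mu^2}+\frac1{\epsilon\mu}\Big). \tag{6}$$

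The output $\hat n$ is the product of the two estimates.

PROOF OF THE UPPER BOUNDS IN THEOREM 3.5. The bridge identities hold on every graph, and a bridge that passes has $p_1,p_2>0$. The accuracy guarantee thus holds whichever bridge is selected.

By Lemma 4.2 and $J'm\le q$, round $q$ has expected cost $O(q\ell\epsilon^{-2})$ given that it is reached. This includes the cost of finishing.

If $q\ge q^*$, Lemmas 4.6, 4.5 and 4.2 show that each repetition in step 1 passes with probability at least $\frac1{32}\cdot\frac12\cdot\frac12$. The round then fails with probability below $1/4$. Since $q^*\le k_\cap\le n+1$, the crawler halts almost surely. Summing the geometric series, $\hat D$ has expected cost

$$O(q^*\ell\epsilon^{-2}). \tag{7}$$

Since $\sigma^2\le\mu$, the bound (6) is $O(d_{\rm avg}\epsilon^{-2})$. Together with (7), this gives (b).

For (a), apply the derivation of (3) to $\Psi/{\rm E}\Psi$. Its kernel is nonnegative, and its conditional mean given $Y$ is $\frac1{\mu\ell}\sum_t1/d_{Y_t}$. Hence $\sigma^2/\mu^2\le4+\epsilon^2k_{\rm opt}(\epsilon)$. Now (6) and (7) give (a). □

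PROOF OF THEOREM 3.6(b) AND (c). By Fact A.1, $k_\cap=O(\Lambda)$ on every graph. If $\Lambda/Q$ is below the constant in Lemma 5.2 or 5.3, then $k_\cap=O(Q)$. The claim then follows from Theorem 3.5(b) and Markov's inequality.

Otherwise, (c) follows from Lemma 5.3, the bounds (6) and (7), and Markov's inequality.

For (b), Lemmas 5.2 and 4.2 show that, with probability at least 0.94, the crawler stops by the first round with $q\ge C_1Q\log^2D$. The rounds up to that one and the last stage together have expected cost $O(\ell\epsilon^{-2}(Q\log^2D+d_{\rm avg}))$. Apply Markov's inequality at level 0.04. □

## 6. LOWER BOUNDS

**LEMMA 6.1.** *Consider two inputs, possibly random, with $n$ and $2n$ nodes. Suppose a valid crawler's views of them, up to some stage, are within total variation distance $1/2$. Then on the first input the crawler continues past that stage with probability at least 0.3.*

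PROOF. Consider the event that it stops by that stage with an output in $(1\pm\frac14)n$. This has probability at most 0.1 on the second input, hence at most 0.6 on the first. On the first input, any other output has probability at most 0.1. □

PROOF OF THE LOWER BOUND IN THEOREM 3.5(b). Compare $G$ with two disjoint copies of $G$. A walk on the latter is a walk on $G$ together with a random choice of copy. The two views can be coupled to agree unless two of the walks on $G$ share a node. For $k_\cap-1$ walks, this has probability below $1/2$.

Next compare $G$ with the disjoint union of $G$ and a cycle on $n$ nodes. A restart lands on the cycle with probability below $2/d_{\rm avg}$. Up to $\lfloor d_{\rm avg}/4\rfloor$ restarts, the views of any crawler are therefore within distance $1/2$.

Apply Lemma 6.1 to both comparisons. □

PROOF OF THEOREM 3.6(a). The term $d_{\rm avg}$ was just handled for all crawlers. For the term $Q$, compare ${\rm CM}(\mathbf d)$ with the configuration model in which every degree is listed twice. We may assume that no list is requested twice. Let $j=\lfloor Q/32\rfloor$.

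Define an ideal process in which every restart returns a new node, and every list consists of new nodes apart from the parent, if there is one. Each new node is created by drawing an independent uniform half-edge. It takes the degree of that half-edge's owner, and this degree stays hidden until its list is opened. The ideal view has the same law for both degree sequences.

The degrees revealed by successive operations are independent copies of $d_v$ with $v\sim\pi$. Apply Markov's inequality to the sum of $\min\{1,d/\Lambda\}$ over the first $j$ of them. The revealed degrees total at least $\Lambda/4$ with probability at most $4j/Q\le1/8$.

Otherwise fewer than $\Lambda/2$ half-edges are drawn. Two of the first $\lfloor\Lambda/2\rfloor$ draws have the same owner with probability at most $\frac12(\Lambda/2)^2\|\pi\|_2^2=1/8$. This probability bound only improves for the doubled sequence.

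The real process can be generated from the same draws, redrawing a partner whenever it is unavailable. It agrees with the ideal process while all owners are distinct. Each real view is thus within distance $1/4$ of the ideal view, and Lemma 6.1 applies. □

The bound $\Omega(Q)$ uses correctness only on these two random models. The other comparisons use disconnected graphs, which the restart model permits.

PROOF OF COROLLARY 3.7. We have $D=\Theta(n)$, $d_{\max}=\Theta(n^{1/(\gamma-1)})$, and $\sum_id_i^2=\Theta(d_{\max}^2)$. So Theorem 3.6(c) applies, and $\Lambda=\Theta(n^{(\gamma-2)/(\gamma-1)})=o(d_{\max})$.

For $1\le x\le d_{\max}/2$, the nodes of degree above $x$ have stationary mass $\Theta(x^{2-\gamma})$. Integrating gives $\theta(x)=\Theta(x^{2-\gamma})$ in the same range. Hence $Q=\Theta(\Lambda^{\gamma-2})$.

Let $r=k\ell$. If $\Phi\ne0$, then two positions on different walks are equal or adjacent. Some position has degree above $\sqrt n$ with probability $O(rn^{(2-\gamma)/2})$.

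Two positions on different walks have law $\pi\otimes\pi$ given the graph, so the pair is independent of the graph. Distinct nodes $x,y$ are adjacent with probability at most $d_xd_y/(D-1)$. Also

$$\sum_{d_x\le\sqrt n}\pi_xd_x\le\sqrt n\,\theta(\sqrt n)=O(n^{(3-\gamma)/2}).$$

The expected number of equal or adjacent pairs with both degrees at most $\sqrt n$ is therefore $O(r^2n^{2-\gamma})$. Both bounds tend to zero when $r=o(n^{(\gamma-2)/2})$. □

## 7. CONCLUSIONS

In the restart model, the optimal collision weights need not be estimated. A truncated count, calibrated by probes, competes with all nonnegative weight functions on every graph. On random power-law networks, friend lists support a polynomially cheaper estimator than any weighting of node or edge collisions. The quantity $Q+d_{\rm avg}$ gives the complexity there, and for all degree sequences with $d_*^3\le D$, up to logarithmic factors and the cost of a restart.

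Degree sequences outside the two classes of Theorem 3.6 remain open. So does the question of whether Theorem 3.5 can be achieved by observing walks alone. We have not optimized the constants or run experiments.

## APPENDIX

### A. TWO ELEMENTARY FACTS

**FACT A.1.** *For $C\ge2$, a sequence of $j=\lceil C\Lambda\rceil$ independent draws from $\pi$ contains a repetition with probability $1-O(1/C)$.*

PROOF. The number of equal pairs has mean $\binom j2\Lambda^{-2}$. Its variance is at most this mean plus $j^3\sum_v\pi_v^3\le j^3\Lambda^{-3}$. Apply Chebyshev's inequality. □

**FACT A.2.** *Let a process start at 0 and have increments in $[0,1]$. Suppose that before a stopping time $\tau$, it is below $x$ and its next increment has conditional mean at least $\alpha$. Then $\Pr[\tau>j]\le(x+1)/(\alpha j)$.*

PROOF. Optional stopping gives $\alpha\,{\rm E}\min\{\tau,j\}\le x+1$. □

### B. PROOF OF LEMMA 5.2

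We fix a large constant $C_0\ge2$ and then a small constant $\xi>0$. The notation $o(1)$ refers to $\Lambda/Q\to\infty$ and is uniform over degree sequences. The constants $\mu_0$ and $C_1$ are chosen last.

Let $L$ be the power of two in $[\Lambda,2\Lambda)$, and write $\theta=\theta(L)$. Then

$$\frac1{2Q}\le\theta\le\frac1Q,\qquad \frac\Lambda Q\le L\theta\le d_* .$$

Let $N$ be the power of two with $\xi d_*\le N\theta<2\xi d_*$. The hypothesis $d_*^3\le D$ says that $d_*\le\Lambda$. Using $D=d_*\Lambda^2$, we get

$$\xi\le\frac{NL^2\theta}D\le8\xi,\qquad \frac N\Lambda\le\frac{2\xi}\theta,\qquad \frac{d_{\max}}D\le\frac1\Lambda . \tag{8}$$

It follows that each of the following is $o(1)$:

$$\frac1{L\theta},\quad\frac1{N\theta},\quad\frac{L^2}D,\quad\frac{NL}D,\quad\frac1{D\theta^2},\quad\frac{N+L+d_{\max}}{D\theta}. \tag{9}$$

**Step 1: a bridge is proposed for $(L,N)$.** Let $j_0=\lceil C_0\Lambda\rceil$. Consider the sum of $\min\{1,d_v/L\}$ over the distinct nodes returned so far by the restarts. While their volume is below $j_0$, this sum is below $2C_0$. Its next increment then has mean at least $\theta-j_0/D\ge\theta/2$. By Fact A.2, ${\rm vol}(R_0)\ge j_0\ge L$ with probability at least 0.99.

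If also ${\rm vol}(R_0)\ge N$, the bridge is proposed. Otherwise $N>L$. The restarts are independent of the pairing, so the first $j_0$ entries are within total variation distance $2j_0^2/D=o(1)$ of independent draws from $\pi$. By Fact A.1, such draws contain a repetition with probability $1-O(1/C_0)$. Moreover,

$$\sum_{d_v<2N}\pi_v^2=\frac1D\sum_{d_v<2N}\pi_vd_v\le\frac{2N\theta}D\le\frac{4\xi}{\Lambda^2}.$$

A node of degree below $2N$ is therefore repeated with probability $O(C_0^2\xi)$. With our choice of constants, $d_{x^*}\ge2N$ with probability at least 0.99, and the bridge is proposed.

**Step 2: conditioning.** In the first case of Section 5.2, condition on the restarts. In the second, condition also on the partners of the half-edges of $R_0$.

In both cases ${\rm vol}(R)\le N+d_{\max}$, fewer than $N$ pairs are exposed, and every exposed pair touches $R$. The remaining *free* half-edges are paired uniformly. The entries $z_i$ are the owners of the partners of $N$ specified free half-edges of $R$, which we call *roots*. Any $j\le4$ disjoint pairs of free half-edges are all present with probability $(1+o(1))D^{-j}$.

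A *path* $\sigma$ consists of two disjoint pairs of free half-edges. Its *first edge* joins a root to a node $z\notin R$. Its *second edge* is oriented from $z$ to a node $y\notin R$. For $y\notin R$, the number $a_{iy}$ counts the present paths from root $i$ to $y$.

If two present paths share a half-edge, they share a first edge or a second edge. We will use

$$d_vt_v=Lu_v\le L,\qquad \sum_vd_vu_v\le D\theta. \tag{10}$$

**Step 3: there are many paths.** Give $\sigma$ the weight ${\rm wt}(\sigma)=t_zu_y1_{\{d_y\le d_z\}}$. Let $W$ be the total weight of the present paths, and put $W_0=NL\theta^2$. By (9), $W_0\to\infty$. By (10), ${\rm E}W\le(1+o(1))W_0$.

Call a node *ordinary* if it lies outside $R$, has degree at least 8, and has at least half of its half-edges free. To the sum $\sum_vd_v\min\{1,d_v/L\}=D\theta$, the other nodes contribute at most

$${\rm vol}(R)+8D/L+2N=o(D\theta).$$

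For ordinary $z$ and $y$, there are at least $Nd_z^2d_y/32$ possible paths. Hence

$${\rm E}W\ge(1-o(1))\frac{NL}{32D^2}\sum_{\substack{z,y\ \rm ordinary\\ d_y\le d_z}}d_zu_z\,d_yu_y\ge\frac{W_0}{100},$$

because, by symmetry, the restriction $d_y\le d_z$ retains at least half of the sum.

In ${\rm E}W^2$, disjoint pairs of paths contribute at most $(1+o(1))({\rm E}W)^2$. Up to a factor $1+o(1)$, the other pairs contribute as follows.

- Pairs sharing only the first edge give at most
$$ND^{-3}\Big(\sum_zd_z^3t_z^2\Big)(D\theta)^2\le\frac{W_0^2}{N\theta}.$$
- Pairs sharing only the second edge, in the same or the opposite orientation, give at most
$$N^2D^{-3}\Big[\sum_zd_z^3t_z^2\sum_yd_yu_y^2+\Big(\sum_vd_v^2t_vu_v\Big)^2\Big]\le\frac{2W_0^2}{D\theta^2}.$$
- Pairs sharing both edges give at most $2\,{\rm E}W$. The factor 2 accounts for the two orientations of a loop.

All three bounds are $o(W_0^2)$. By Chebyshev's inequality, $W\ge W_0/200$ with probability $1-o(1)$.

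**Step 4: paths are not crowded.** Condition on the presence of a path $\sigma$ of positive weight.

Its second edge contributes at most $2u_y/d_z\le2/L=o(\theta)$ to $\psi_z$, since $d_y\le d_z$. Edges to $R$ contribute nothing. Every other half-edge of $z$ leads to a node whose expected $u$-value is at most $(1+o(1))\theta$. Thus ${\rm E}[\psi_z\mid\sigma]=O(\theta)$.

Each present path $\sigma'$ that ends at $y$ and has middle node $z'$ contributes $t_yt_{z'}$ to $\lambda_y$ and $t_y$ to $M_y$. By (8)–(10), the conditional expected contributions have the following upper bounds, up to a factor $1+o(1)$.

| $\sigma'$ shares with $\sigma$ | Contribution to $\lambda_y$ | Contribution to $M_y$ |
|---|---|---|
| no edge | $NL^2\theta/D\le8\xi$ | $NL/\Lambda^2\le4\xi/\theta$ |
| the first edge only | $L^2/D=o(1)$ | $Ld_z/D\le2$ |
| the second edge only | $2NL/D=o(1)$ | $2Nd_z/D\le4\xi/\theta$ |
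| both edges | $2$ | $2$ |

Put $c(\sigma)=\psi_z/\theta+\lambda_y+\theta M_y$. We have shown that

$${\rm E}\sum_{\sigma\ \rm present}{\rm wt}(\sigma)\,c(\sigma)=O(W_0).$$

Also ${\rm E}\bar u=O(\theta)$. Finally, $\bar M$ is $L/D$ times the sum of $u_y$ over the present paths, so

$${\rm E}\bar M\le(1+o(1))NL\theta/\Lambda^2=O(1).$$

By Markov's inequality, with probability at least 0.99 all three quantities are at most a constant times these bounds.

**Step 5: the price.** The events of Steps 1, 3 and 4 hold together with probability at least 0.95. On them, there is an absolute constant $\kappa\ge1$ such that the present paths with $c(\sigma)\le\kappa$ have total weight at least $W_0/400$.

None of these events involves $m$. Since $J'=O(\log^2D)$, a large $C_1$ ensures $m\ge2\kappa/\theta$. For each path with $c(\sigma)\le\kappa$, we then have $M_y\le m$ and

$$\chi_y\ge(1-\kappa/m)^m\ge4^{-\kappa},\qquad g_z\ge\frac m{1+m\psi_z}\ge\frac1{2\kappa\theta}.$$

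Hence $\Gamma=\Omega(NL\theta)$. Lemma 5.1 and (8) give $p_1=\Omega(1/m)$ and $p_2=\Omega(\theta)$. By (5), the price is $O(m\ell)$, with a constant that does not depend on $C_1$. □

### C. PROOF OF LEMMA 5.3

Let $z$ be a node of degree $\Delta=d_{\max}$. Put $B=D/\Delta$ and $\theta=\theta(B)$. The hypothesis gives $\Lambda\le B\le\Lambda/\eta$. Consequently,

$$B\theta\ge\Lambda/Q,\qquad \theta\ge\eta/Q,\qquad \Delta/B\ge\eta^2d_*\ge\eta^2 .$$

When $\Lambda/Q$ is large enough, we therefore have

$$B\ge1/\eta,\qquad \pi_z=1/B\le\theta/4,\qquad x:=\eta^2\Delta\theta/6400\ge1 .$$

Expose the partners of the randomly paired half-edges of $z$ one at a time. This takes at least $\eta\Delta/2$ steps. Let $e_y$ be the number of edges exposed so far from $z$ to $y$, and put

$$X=\sum_{y\ne z}\min\{d_y/B,\;e_y\}.$$

However the other half-edges are paired, $\omega\ge X/\Delta$.

Call $y\ne z$ *full* if $e_y\ge d_y/(2B)$. A full node contributes at least $\Delta\pi_y/2$ to $X$. While $X<x$, the full nodes thus have stationary mass below $\theta/2$.

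A node $y\neq z$ that is not full has at least $\eta d_y/2$ random half-edges still unpaired. Reaching it raises $X$ by at least $\frac12\min\{1,d_y/B\}$. While $X<x$, the next increment therefore has conditional mean at least

$$\frac\eta4\Big(\theta-\frac\theta2-\frac\theta4\Big)=\frac{\eta\theta}{16}.$$

By Fact A.2, $X$ fails to reach $x$ with probability at most $64x/(\eta^2\Delta\theta)=0.01$. Otherwise $\omega\ge x/\Delta\ge\eta^3/(6400Q)$. □
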